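\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\fs}{f^{\star}}
\newcommand{\fh}{\hat f}
\newcommand{\eh}{\hat\eta}
\newcommand{\wh}{\hat w}
\newcommand{\Mh}{\widehat M}
\newcommand{\Gh}{\widehat G}
\newcommand{\RN}{\widehat{\mathcal R}_N}
\newcommand{\Ex}{\mathcal E}
\newcommand{\Hol}{\mathcal H}
\newcommand{\F}{\mathcal F}
\newcommand{\KL}{\mathcal K}
\newcommand{\gb}{\bar\gamma}
\newcommand{\ab}{\bar\alpha}

\title{\bfseries Greedy Newton Boosting for Density Ratio Estimation:\\
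Near-Minimax Rates Without a Progress Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hellinger decision trees estimate a log density ratio by Newton boosting of greedily grown trees. Their known convergence rate is conditional on every tree closing a fixed fraction of an empirical-risk gap. We prove rates with no condition on the training trajectory, for the standard best-first split rule and every learning rate in $(0,1)$. We assume positive continuous densities on a cube. If boosting starts from an explicit, data-independent function, which may be arbitrarily small, then it attains the minimax rate up to a factor $N^{\varepsilon}$ uniformly over an entire anisotropic H\"older ball. This includes pairs of distributions with identical marginals, for which no first split has positive population gain. From the usual zero start, the algorithm attains the rate $(\log(dN)/N)^{2/(s+2)}$, up to powers of $\log N$, for almost every smooth log ratio with nonvanishing partial derivatives in $s$ unknown coordinates out of $d$. The main difficulty is that each tree is also fitted to the errors of its predecessors, and a constant-factor loss per iteration would destroy the rate. We show that best-first growth leaves a residual that is nearly orthogonal to the remaining signal. The Kullback--Leibler divergence between the actual sample weights and those of an ideal Newton iteration then stays below a bound that grows by a factor arbitrarily close to one per iteration.

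\medskip\noindent\textbf{Keywords:} Density ratio estimation, Newton boosting, greedy trees, shrinkage, minimax rates
\end{abstract}

\section{Introduction}

The log density ratio $\fs=\log(\mathrm dP/\mathrm dQ)$ records where and by how much two distributions differ. Boosted trees are a natural estimator for it, since software such as LightGBM \citep{Ke2017} can minimize any smooth risk whose population minimizer is $\fs$. Such software does not search the class of tree ensembles globally. It grows each tree one split at a time, shrinks it by a learning rate, and never revisits it.

\citet{LiuGuo2026} analyze this procedure for the balanced Hellinger risk. For H\"older exponents $\alpha_j$, with $\ab^{-1}=\sum_j\alpha_j^{-1}$, they obtain the rate $N^{-2\ab/(2\ab+1)}$ up to logarithms, using $O(\log N)$ trees with a growing number of leaves. The result rests on their Assumption~4: each greedy tree must capture a fixed fraction of the empirical-risk gap to a comparison tree. They ask whether the rate can be derived from conditions on the data and the algorithm alone. \citet[Section~6.4]{Ki2026} raise the corresponding question for XGBoost.

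There are two obstacles. The first is that a split compares only marginal distributions. If $P$ and $Q$ have the same marginals, every root split has zero population gain. This situation is common in two-sample problems, for example when a joint law is compared with the product of its marginals.

The second obstacle is specific to boosting. Suppose we knew that each greedy tree is within a constant factor of the best tree. With a learning rate $\nu<1$, the signal decays like $(1-\nu)^t$, so about $\log N$ iterations are needed. Meanwhile the residual accumulates the discontinuities and the noise of all earlier trees. These can attract the splits of the next tree, or cancel the marginal signal that should guide them. A constant-factor guarantee allows the accumulated error to be multiplied by a constant at every iteration, which costs a power of $N$. Even a sharp theorem for a single tree therefore does not give the rate of boosting.

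\medskip\noindent\textbf{Contributions.}
We overcome both obstacles without changing how trees are grown or added.
\begin{enumerate}
\item \textbf{An optimization bound for greedy boosting with shrinkage.} Theorem~\ref{thm:main} bounds the optimization error and the excess risk for every $\nu\in(0,1)$. Its hypotheses are deterministic properties of $P$, $Q$ and the starting function.
\item \textbf{Near-minimax rates over entire H\"older balls.} A small additive Weierstrass function, used as the starting function, makes these hypotheses true for every pair in the class (Theorem~\ref{thm:all}). Validation gives adaptation to unknown anisotropic smoothness (Corollary~\ref{cor:val}).
\item \textbf{The conditional rate made unconditional for the original algorithm.} With the zero start, the rate of \citet{LiuGuo2026} for $\alpha_j=1$ holds for almost every smooth ratio with nonvanishing partial derivatives, and for every such ratio of additive-index form. The dependence on the number of irrelevant coordinates is logarithmic (Theorem~\ref{thm:zero}).
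\end{enumerate}
Our distributional assumptions are stronger than those of \citet{LiuGuo2026}. In particular, we do not treat unbounded ratios.

\medskip\noindent\textbf{Paper organization.}
Section~\ref{sec:setup} describes the risk and the algorithm. Section~\ref{sec:results} states the results, and Section~\ref{sec:related} relates them to earlier work. All proofs are in Appendix~\ref{sec:proofs}.

\section{Problem Formulation and Algorithm}\label{sec:setup}

\subsection{Balanced Hellinger Risk}

Let $P$ and $Q$ have densities $p$ and $q$ with respect to a measure $\mu$ on $\R^d$. Put $\fs=\log(p/q)$ and $m=\sqrt{pq}$, so that $p=m\ee^{\fs/2}$ and $q=m\ee^{-\fs/2}$. We observe two independent i.i.d.\ samples of size $N$, with empirical distributions $P_N$ and $Q_N$. We pool them as $Z_1,\dots,Z_{2N}$, with label $y_i=1$ for $P$ and $y_i=-1$ for $Q$. The risk and its empirical version are
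\[
\mathcal R[f]=\tfrac12\E_P\ee^{-f/2}+\tfrac12\E_Q\ee^{f/2},
\qquad
\RN[f]=\frac1{2N}\sum_{i=1}^{2N}\ee^{-y_if(Z_i)/2}.
\]
The excess risk is
\begin{equation}\label{eq:excess}
\Ex[f]=\mathcal R[f]-\mathcal R[\fs]=\int m\Bigl(\cosh\frac{f-\fs}{2}-1\Bigr)\dd\mu .
\end{equation}

\subsection{Hellinger Decision Trees and Newton Boosting}

Fix a learning rate $\nu$, a number of iterations $K$, a leaf limit $L$ and a starting function $\fh_0$. Each coordinate has a finite set of allowed split points, which may depend on the samples. At iteration $t$, define
\[
\wh_i=\frac{\ee^{-y_i\fh_t(Z_i)/2}}{N},\qquad
\Mh(B)=\sum_{Z_i\in B}\wh_i,\qquad
\eh(B)=\frac{1}{\Mh(B)}\sum_{Z_i\in B}\wh_iy_i ,
\]
with $0/0=0$. The Newton value of a leaf $B$ is $2\eh(B)$. The second-order gain of an axis-aligned split $B=B_1\cup B_2$ is $\Gh^2/4$, where
\begin{equation}\label{eq:gain}
\Gh=\Bigl(\frac{\Mh(B_1)\Mh(B_2)}{\Mh(B)}\Bigr)^{1/2}\,|\eh(B_1)-\eh(B_2)|.
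\end{equation}
For $t=0,\dots,K-1$, the algorithm performs two steps.
\begin{enumerate}
\item Starting from the root, it repeatedly makes the allowed split of largest gain among all current leaves, with ties broken arbitrarily. It stops when there are $L$ leaves or no gain is positive.
\item It sets $\fh_{t+1}=\fh_t+2\nu\eh(B)$ on each leaf $B$.
\end{enumerate}
The output $\fh_{K,B_N}$ is $\fh_K$ clipped to $[-B_N,B_N]$, where we take $B_N=\log\log N$. For $\fh_0=0$, this is Algorithm~1 of \citet{LiuGuo2026}. The update is that of Gentle AdaBoost \citep{FHT2000} with shrinkage \citep{Friedman2001}. A nonzero $\fh_0$ can be passed to standard software as an initial score.

The empirical risk never increases \citep[Theorem~3]{LiuGuo2026}. Indeed, a leaf contributes the change $\frac12\Mh(\cosh\nu\eh-1-\eh\sinh\nu\eh)$, and $\cosh x-1\le\frac x2\sinh x$ gives
\begin{equation}\label{eq:descent}
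\cosh\nu x-1-x\sinh\nu x\le-\tfrac\nu2x^2\qquad(x\in\R,\ 0<\nu\le1).
\end{equation}

\section{Main Results}\label{sec:results}

Throughout, $0<\nu<1$, $H\ge2$ and $s\ge1$ are fixed, $N\ge3$, and
\[
\chi=\frac{\log(dN)}{N},\qquad K_N=\Bigl\lceil\frac{\log N}{2\nu}\Bigr\rceil .
\]
A \emph{modulus} is a nondecreasing nonnegative function that tends to zero at zero.

\subsection{Assumptions and the Ideal Trajectory}

\begin{assumption}[Densities]\label{asm:dens}
After relabeling the coordinates, $\mu$ is the product of Lebesgue measure on $[0,1]^s$ and an arbitrary probability measure on $\R^{d-s}$. The densities $p,q$ depend only on $z=(x_1,\dots,x_s)$. Moreover, $|\fs|\le H$, $H^{-1}\le m\le H$, and $|m(z)-m(z')|\le\varpi(\|z-z'\|_\infty)$ for a modulus $\varpi$.
\end{assumption}

The case $s=d$ is allowed. The modulus $\varpi$ is arbitrary, so the densities may be much rougher than their ratio. For $\gamma\in(0,1]^s$, let $\gb^{-1}=\sum_j\gamma_j^{-1}$. Let $\Hol^\gamma(H)$ consist of the functions $g$ on $[0,1]^s$ such that
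\[
|g|\le H,\qquad |g(z)-g(z')|\le H\sum_{j}|z_j-z_j'|^{\gamma_j}.
\]
A \emph{box} is a set $A=I_1\times\dots\times I_s\times\R^{d-s}$, where $I_j\subseteq[0,1]$ is an interval of length $\ell_j>0$. We write
\[
|A|=\prod_j\ell_j,\qquad \rho(A)=\max_j\ell_j^{\gamma_j}.
\]
Let $\Delta_j$ be the largest distance from a point of $[0,1]$ to the allowed split points of coordinate $j$. We use the grid condition of \citet{LiuGuo2026}, which permits arbitrarily fine grids:
\begin{equation}\label{eq:grid}
\Delta_j\le HL^{-\gb/\gamma_j}\qquad(j\le s).
\end{equation}

Let $\fh_0$ be a deterministic function of $z$. The \emph{ideal trajectory} takes a damped population Newton step separately at every point:
\[
e_0=\fs-\fh_0,\qquad \eta_t=\tanh(e_t/2),\qquad e_{t+1}=e_t-2\nu\eta_t,\qquad f_t=\fs-e_t .
\]
It involves neither trees nor samples. Its error $e_t$ is of order $\sigma_t=(1-\nu)^t$. The population counterpart of $\Mh$ along this trajectory is $\mathrm dM_t=2m\cosh(e_t/2)\dd\mu$. We write $\eta_t(B)$ for the $M_t$-mean of $\eta_t$ on $B$.

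\begin{definition}\label{def:main}
Let $e_0\in\Hol^\gamma(H)$.
\begin{enumerate}
\item[(a)] We call $e_0$ \emph{locally additive}, with modulus $\beta$, if on every box $A$ there are univariate functions $u_j$ with $|u_j(x)-u_j(x')|\le H|x-x'|^{\gamma_j}$ and
\[
\sup_A\Bigl|e_0-\sum_{j\le s}u_j(x_j)\Bigr|\le\rho(A)\,\beta(\rho(A)).
\]
\item[(b)] We call $e_0$ \emph{visible} if, for every $t\ge0$ and every box $A$,
\begin{equation}\label{eq:vis}
\max_{j\le s,\ c\in\R}\ \Bigl|\int_{A\cap\{x_j\le c\}}\bigl(\eta_t-\eta_t(A)\bigr)\dd M_t\Bigr|\ge H^{-1}\sigma_t\,\rho(A)\,|A| .
\end{equation}
\end{enumerate}
\end{definition}

Local additivity allows interactions of every order. For example, every continuously differentiable function has this property with $\gamma_j=1$. Both properties are verified, rather than assumed, in Theorems~\ref{thm:all} and~\ref{thm:zero}.

\subsection{Optimization Error and Unified Bound}

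\begin{theorem}[Greedy boosting with shrinkage]\label{thm:main}
Suppose that Assumption~\ref{asm:dens} holds and that $e_0\in\Hol^\gamma(H)$ is locally additive and visible. For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon,s,\gamma,H,\varpi,\beta,\nu$, with the following property. For $1\le L\le N$ and $K\ge K_N$, with probability at least $1-N^{-2}$, every run whose split points satisfy \eqref{eq:grid} obeys
\begin{align}
\RN[\fh_K]-\RN[\fs]&\le C_\varepsilon N^\varepsilon\bigl(L^{-2\gb}+L\chi\bigr),\label{eq:opt}\\
\Ex[\fh_{K,B_N}]&\le C_\varepsilon N^\varepsilon\bigl(L^{-2\gb}+KL\chi\bigr).\label{eq:risk}
\end{align}
If all $\gamma_j=1$ and $\beta(\rho)\le H\rho$, then $C_\varepsilon N^\varepsilon$ can be replaced by $C(\log N)^C$, for a constant $C$ depending only on $s,H,\varpi,\nu$.
\end{theorem}

Inequality \eqref{eq:opt} supplies the control of the empirical risk for which Assumption~4 of \citet{LiuGuo2026} was introduced. We do not show that each tree captures a fixed fraction of the gap. Instead, we show that the algorithm stays close to the ideal trajectory.

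The proof tracks the Kullback--Leibler divergence between the ideal and the actual sample weights. Up to small terms, this divergence can increase only through the correlation between $\eta_t$ and the residual that the new tree leaves unfitted. At a moment when all available gains are small, that residual is nearly orthogonal to every function that is additive on each leaf. Visibility ensures that the leaves are small, and local additivity then makes $\eta_t$ nearly such a function. If no such moment occurs, the later splits have gained enough to offset the correlation.

\subsection{Rates over H\"older Balls}

For $0<\gamma_j<1$, let $b_j=7^{1/\min\{\gamma_j,1-\gamma_j\}}$. Given an amplitude $\tau>0$ and a frequency $\lambda\ge1$, define
\begin{equation}\label{eq:start}
\fh_0(x)=-\tau\sum_{j=1}^sV_j(\lambda x_j),\qquad V_j(x)=\sum_{k\ge0}b_j^{-k\gamma_j}\cos(b_j^kx).
\end{equation}
This function uses the list of the $s$ coordinates. When nothing is known about them, take $s=d$.

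\begin{theorem}[Every H\"older ratio]\label{thm:all}
Let $0<\gamma_j<\alpha_j\le1$ for $j\le s$, and let $\tau>0$. There is $\lambda_0$ such that, for every $\lambda\ge\lambda_0$ and $\varepsilon>0$, the following holds with a constant $C_\varepsilon$. Let $(P,Q)$ be any pair satisfying Assumption~\ref{asm:dens} with $\fs\in\Hol^\alpha(H)$. Run the algorithm from \eqref{eq:start}, with $K=K_N$ and $L=\lceil\chi^{-1/(2\gb+1)}\rceil$. Then, with probability at least $1-N^{-2}$, under \eqref{eq:grid},
\[
\Ex[\fh_{K,B_N}]\le C_\varepsilon N^\varepsilon\Bigl(\frac{\log(dN)}{N}\Bigr)^{2\gb/(2\gb+1)} .
\]
More generally, \eqref{eq:opt} and \eqref{eq:risk} hold for all $L\le N$ and $K\ge K_N$. The constants $\lambda_0$ and $C_\varepsilon$ depend on the pair only through $s,\alpha,H,\varpi$.
\end{theorem}

Since $\gamma$ may be arbitrarily close to $\alpha$, for fixed $d$ the rate is $N^{-2\ab/(2\ab+1)+\varepsilon}$. The exponent $2\ab/(2\ab+1)$ is optimal as soon as $\varpi(r)\ge r^{\min_j\alpha_j}$. Indeed, \eqref{eq:excess} dominates a multiple of $\|f-\fs\|^2_{L^2(\mu)}$, and for uniform $Q$ the problem is that of estimating the density of $P$. The classical hypercube lower bound then applies \citep[see][Chapter~2, for the method]{Tsybakov2009}.

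For example, let $m$ be constant and $\fs=(x_1-\frac12)(x_2-\frac12)$. Then $P$ and $Q$ have the same marginals, and from the zero start every root split has zero population gain. Theorem~\ref{thm:all} covers this pair, however small the fixed amplitude $\tau$ is. The starting function is not subtracted at the end: the trees remove it as they fit $\fs$.

\subsection{Rates from the Zero Start}

For $k\in\{1,2\}$, let $\mathcal O_k$ be the open set of functions in $C^k([0,1]^s)$ whose first partial derivatives vanish nowhere. We use ``almost every'' in the sense of prevalence \citep{HSY1992}. That is, the exceptional set is Borel, and some compactly supported probability measure on $C^k$ gives mass zero to all of its translates.

\begin{theorem}[The original algorithm]\label{thm:zero}
Let $\fh_0=0$ and $k\in\{1,2\}$, and let Assumption~\ref{asm:dens} hold. Consider either of the following cases.
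\begin{enumerate}
\item[(a)] $\fs=\Theta\bigl(\sum_{j\le s}u_j(x_j)\bigr)$, where $\Theta$ and the $u_j$ are $C^k$ functions with nonvanishing derivatives.
\item[(b)] $p\propto m_0\ee^{g/2}$ and $q\propto m_0\ee^{-g/2}$, where $m_0$ is a fixed positive function that is H\"older continuous of some positive order, and $g$ is almost any element of $\mathcal O_k$.
\end{enumerate}
Take $K=K_N$ and $L=\lceil\chi^{-s/(s+2)}\rceil$. With probability at least $1-N^{-2}$, under \eqref{eq:grid} with all $\gamma_j=1$,
\[
\Ex[\fh_{K,B_N}]\le\Bigl(\frac{\log(dN)}{N}\Bigr)^{2/(s+2)}\times
\begin{cases}C_\varepsilon N^\varepsilon\ \text{ for any fixed }\varepsilon>0,&k=1,\\ C(\log N)^C,&k=2.\end{cases}
\]
The constants may depend on $m$, $\fs$, $H$ and $\nu$. They do not depend on $N$, on $d$, or on the law of the other $d-s$ coordinates.
\end{theorem}

Here the algorithm is not told which coordinates matter. Case~(a) contains the exponential tilts $\fs(x)=c+\sum_{j\le s}c_jx_j$ with $c_j\ne0$, and hence the \emph{Bounded} pair in the experiments of \citet{LiuGuo2026}.

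\subsection{Model Selection}

Let $s=d$ be fixed. Fix $\tau$, take $K=K_N$, and allow every observed coordinate value as a split point. Run the algorithm from \eqref{eq:start} for every $\gamma\in(0,1)^d$ whose entries are fractions with denominator at most $\log N$, every integer $1\le\lambda\le\log N$, and every power of two $L\le N$. Select the output with the smallest empirical risk on two further independent samples of size $N$.

\begin{corollary}[Adaptation]\label{cor:val}
Let $\alpha\in(0,1]^d$ and $\varepsilon>0$. For all sufficiently large $N$, uniformly over the pairs satisfying Assumption~\ref{asm:dens} with $\fs\in\Hol^\alpha(H)$, the selected estimator has excess risk at most $N^{-2\ab/(2\ab+1)+\varepsilon}$ with probability at least $1-3N^{-2}$.
\end{corollary}

\section{Related Work and Discussion}\label{sec:related}

\subsection{Direct Density Ratio Estimation}

\citet{Awaya2025} fit additive trees under a loss equivalent to $\mathcal R$. The closest work to ours is \citet{LiuGuo2026}, from which we take the algorithm, the grid condition, the validation bound and the question. Their theorem allows unbounded inputs and ratios but is conditional on the training trajectory. Ours has no such condition but needs regular densities. For local estimators, optimal rates that depend only on the smoothness of the ratio are known \citep{Kpotufe2017,Holzmann2026}. Our contribution is to show that greedy boosting reaches the optimal exponent.

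\subsection{Theory of Boosting Algorithms and Trees}

Classical statistical analyses of boosting use linear base learners \citep{BuhlmannYu2003}, or an exact or nearly exact search over the base class \citep{ZhangYu2005}. Recent analyses of Newton-type tree boosting concern convergence of the training loss \citep{Zozoulenko2026,Delong2026}. \citet{Ki2026} prove nearly minimax rates for a global minimizer of the XGBoost objective. The accumulation of errors across iterations is a real phenomenon: \citet{KlusowskiSiegel2023} show that matching pursuit can be polynomially suboptimal even with an exact search. We know of no earlier proof of the minimax exponent over multivariate H\"older balls for boosting with the ordinary greedy split rule on arbitrarily fine grids.

Several ingredients come from the theory of a single tree. Visibility is a variant of the sufficient impurity decrease condition of \citet{Chi2022}; see also \citet{Mazumder2023}. Under that condition and further structural assumptions, \citet{XuCaiTan2026} prove pointwise minimax rates for CART up to logarithms. They use concentration of the square root of the gain and the regularity of competitive splits, and Lemma~\ref{lem:greedy} uses both ideas. That lemma must also handle arbitrarily perturbed weights and a leaf budget shared by all nodes. The fact that small gains force near-orthogonality to additive functions is the key inequality of \citet{KlusowskiTian2024}. The new step here is Lemma~\ref{lem:stable}, which turns it into stability across boosting iterations.

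For binary features, \citet{Tan2024} show that greedy trees fail on pure interactions and succeed on generic functions with a staircase structure. Reweighting or perturbing the input distribution to expose interactions goes back to \citet{PageRay2003}; see also \citet{Brutzkus2020}. We perturb only the starting function. For the Hellinger risk, this changes $e_0$ and leaves $m$ unchanged.

\subsection{Future Work}

\begin{itemize}
\item We make no claim about the zero start over an entire H\"older ball.
\item We do not know whether the factor $N^\varepsilon$ in Theorem~\ref{thm:all} can be replaced by logarithms. Our constants are large, and we have not tested the starting function numerically.
\item The proof uses the lower bound on $m$ to keep all leaves small. Unbounded inputs and ratios would require a localized form of Lemma~\ref{lem:stable}. The endpoint $\nu=1$, where Lemma~\ref{lem:flow} degenerates, is also not covered.
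\end{itemize}

\appendix
\section{Proofs}\label{sec:proofs}

In Sections~\ref{app:pre}--\ref{app:opt}, the hypotheses of Theorem~\ref{thm:main} are in force. The positive constants $c$ and $C$ depend only on $s,\gamma,H,\varpi,\nu$ and may change from line to line. We may assume that $N$ is large. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, and identify a node with its intersection with $[0,1]^s\times\R^{d-s}$.

\subsection{The Ideal Trajectory and the Estimation Error}\label{app:pre}

Let $\phi_t$ be the $t$-th iterate of $T(x)=x-2\nu\tanh(x/2)$, and let $\Phi_t=\sigma_t^{-1}\tanh(\phi_t/2)$. Then $e_t=\phi_t(e_0)$ and $\eta_t=\sigma_t\Phi_t(e_0)$.

\begin{lemma}\label{lem:flow}
On $[-H,H]$, for all $t'\ge t\ge0$,
\[
|\phi_t|\le C\sigma_t,\quad \sigma_t\le\phi_t'\le C\sigma_t,\quad c\le\Phi_t'\le C,\quad|\Phi_t''|\le C,\quad|\Phi_{t'}-\Phi_t|\le C\sigma_t^2 .
\]
\end{lemma}

\begin{proof}
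We have $T(0)=0$ and $T'(x)=1-\nu+\nu\tanh^2(x/2)$. Thus $T$ is a strict contraction of $[-H,H]$, and $\phi_t\to0$ geometrically. Therefore
\[
\frac{\phi_t'}{\sigma_t}=\prod_{k<t}\Bigl(1+\frac{\nu}{1-\nu}\tanh^2\frac{\phi_k}{2}\Bigr)\in[1,C],
\]
and $(\log\phi_t')'=\sum_{k<t}(T''/T')(\phi_k)\,\phi_k'$ is bounded. This gives the first four claims. The last follows from $\phi_{t+1}=(1-\nu)\phi_t+O(\sigma_t^3)$ and $\Phi_t=\phi_t/(2\sigma_t)+O(\sigma_t^2)$.
\end{proof}

In particular, $c\mu\le M_t\le C\mu$ and $|\eta_t|\le C\sigma_t$. The oscillation of $\eta_t$ on a box $A$ is at most $C\sigma_t\rho(A)$.

\begin{lemma}\label{lem:conc}
Fix at most $N$ measurable functions $\Psi(x,u)$ that are bounded by $C$ and $C$-Lipschitz in $u\in\R$. With probability at least $1-N^{-2}$, the following holds for each $\Psi$, each $S\in\{P,Q\}$, each $l\ge1$, and each sum $h$ of trees that have leaf values in $[-2,2]$ and at most $l$ leaves in total:
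\[
\bigl|(\E_{S_N}-\E_S)\Psi(\cdot,h)\bigr|\le C\bigl(\sqrt{l\chi}\,\|\Psi(\cdot,h)\|_\mu+l\chi\bigr).
\]
\end{lemma}

\begin{proof}
The claim is trivial for $l>N$. For $j>s$, write $x_j=F_j^{-1}(U_j)$, where $F_j$ is the marginal distribution function and $U_j$ is its randomized probability transform. Then $U_j$ is uniform and $\{x_j\le c\}=\{U_j\le F_j(c)\}$. We may therefore assume that every coordinate lies in $[0,1]$ and has a marginal density bounded by $C$.

Let $\zeta=(dN)^{-8}$. Except with probability $CdN^2\zeta$, no two observations are within $\zeta$ of each other in any coordinate. Every threshold can then be moved to an adjacent multiple of $\zeta$ without changing its split of the sample. Round the leaf values to multiples of $\zeta$ as well. The rounded function is within $l\zeta$ of $h$ on the sample, and also outside a set of $\mu$-measure $Cl\zeta$. The resulting errors are absorbed by $Cl\chi$. There are at most $(dN)^{Cl}$ rounded functions. Bernstein's inequality and a union bound over these functions, $l$, $\Psi$ and $S$ complete the proof.
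\end{proof}

We apply the lemma to the following functions for $t,t'\le K_N$. The upper signs are used for $P$ and the lower signs for $Q$, and $[u]$ denotes $u$ clipped to $[-2,2]$:
\begin{gather*}
\ee^{\mp f_t/2}[u],\qquad \ee^{\mp f_t/2}(\pm1-\eta_t)([u]-\eta_{t'}),\qquad \ee^{\mp f_t/2}-\ee^{\mp\fs/2},\\
\min\{\ee^{\mp(\fh_0+u)/2},4\ee^{H/2}\}-\ee^{\mp\fs/2}.
\end{gather*}
We work on the resulting event until the end of Section~\ref{app:opt}. It has four consequences, one for each type of function.

First, let $w_{t,i}=\ee^{-y_if_t(Z_i)/2}/N\in[c/N,C/N]$ be the \emph{ideal weights}. Let $\tilde a_t(B)$ and $\tilde b_t(B)$ be their sums over the observations in $B$ with labels $1$ and $-1$. For fixed $B$, their means are $a_t(B)=\int_Bm\ee^{e_t/2}\dd\mu$ and $b_t(B)=\int_Bm\ee^{-e_t/2}\dd\mu$. Thus $a_t+b_t=M_t$ and $\mathrm d(a_t-b_t)=\eta_t\dd M_t$. For every tree partition $\Pi$ with at most $l$ leaves,
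\begin{equation}\label{eq:C1}
\sum_{B\in\Pi}\Bigl[\bigl(\tilde a_t(B)^{1/2}-a_t(B)^{1/2}\bigr)^2+\bigl(\tilde b_t(B)^{1/2}-b_t(B)^{1/2}\bigr)^2\Bigr]\le Cl\chi .
\end{equation}
To see this, take $h=(\tilde a_t-a_t)/(\tilde a_t+a_t)$ on each leaf. The lemma shows that $X=\sum_B(\tilde a_t-a_t)^2/(\tilde a_t+a_t)$ satisfies $X\le C(\sqrt{l\chi X}+l\chi)$. Hence $X\le Cl\chi$, and $X$ dominates the first half of the sum. The second half is treated in the same way.

Second, $\sum_iw_{t,i}(y_i-\eta_t(Z_i))g(Z_i)$ has mean zero for each fixed bounded $g$. Hence every tree $h$ with at most $l$ leaves and values in $[-2,2]$ satisfies
\begin{equation}\label{eq:C2}
\Bigl|\sum_iw_{t,i}\bigl(y_i-\eta_t(Z_i)\bigr)(h-\eta_{t'})(Z_i)\Bigr|\le C\bigl(\sqrt{l\chi}\,\|h-\eta_{t'}\|_\mu+l\chi\bigr).
\end{equation}

Third, since $|f_t-\fs|\le C\sigma_t$ and $\Ex[f_t]\le C\sigma_t^2$,
\begin{equation}\label{eq:C3}
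\RN[f_t]-\RN[\fs]\le C(\sigma_t^2+\chi).
\end{equation}

Fourth, truncate the loss from above at $4\ee^{H/2}$. This can only decrease $\RN[\fh_K]$, and it does not affect the loss of $\fs$. Let $\xi=\fh_K-\fs$. The pointwise truncated excess risk is $m(\cosh(\xi/2)-1)$ where the truncation is inactive, and at least $m$ elsewhere. It is therefore at least $c\min\{\xi^2,1\}$. The squared difference of the truncated losses is at most $C\min\{\xi^2,1\}$. So $X=\int\min\{\xi^2,1\}\dd\mu$ satisfies
\[
cX\le\RN[\fh_K]-\RN[\fs]+C(\sqrt{KL\chi X}+KL\chi).
\]
Since $B_N\ge H$, \eqref{eq:excess} gives $\Ex[\fh_{K,B_N}]\le C\ee^{B_N/2}X$. Consequently,
\begin{equation}\label{eq:C4}
\Ex[\fh_{K,B_N}]\le C\sqrt{\log N}\,\Bigl(\bigl\{\RN[\fh_K]-\RN[\fs]\bigr\}_++KL\chi\Bigr).
\end{equation}

\subsection{One Greedy Tree with Perturbed Weights}\label{app:tree}

Fix $t\le K_N$ and drop it from the notation. Define
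\[
J(B)=\sum_{Z_i\in B}\bigl(\sqrt{\wh_i}-\sqrt{w_i}\bigr)^2,\qquad J=J(\R^d),\qquad v(A)=\sigma\rho(A)|A|^{1/2}.
\]
Let $\hat a,\hat b$ be defined like $\tilde a,\tilde b$, with the actual weights. Consider the vectors $u=(\sqrt a,\sqrt b)$, $\tilde u=(\sqrt{\tilde a},\tilde b^{1/2})$ and $\hat u=(\sqrt{\hat a},\hat b^{1/2})$, and put
\[
D(B)=|\hat u(B)-u(B)|^2+|\tilde u(B)-u(B)|^2 .
\]
The reverse triangle inequality gives $|\hat u(B)-\tilde u(B)|^2\le J(B)$. By \eqref{eq:C1}, any collection of leaves of a tree with at most $l$ leaves satisfies
\begin{equation}\label{eq:D}
\sum_BD(B)\le2\sum_BJ(B)+Cl\chi .
\end{equation}

Means and gains are Lipschitz functions of these vectors. Write $u(B)=r(\cos\vartheta,\sin\vartheta)$, so that $M(B)=r^2$ and $\eta(B)=\cos2\vartheta$, and write $\hat u(B)$ in the same way. We have $|\cos2\vartheta-\cos2\hat\vartheta|\le2|\sin(\vartheta-\hat\vartheta)|$ and $|u-\hat u|\ge\max\{r,\hat r\}|\sin(\vartheta-\hat\vartheta)|$. Hence
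\begin{equation}\label{eq:mean}
\max\{M(B),\Mh(B)\}\,\bigl(\eh(B)-\eta(B)\bigr)^2\le4D(B),
\end{equation}
which also holds when one of the masses is zero.

Let $G$ be defined by \eqref{eq:gain}, with $M,\eta$ in place of $\Mh,\eh$. Its first factor is $r_1r_2/(r_1^2+r_2^2)^{1/2}$. This factor is at most $\min\{r_1,r_2\}$ and is $1$-Lipschitz in each argument. Together with \eqref{eq:mean}, this gives $|\Gh-G|\le4(D(B_1)^{1/2}+D(B_2)^{1/2})$. The two children of a box are leaves of a tree with at most $2s+2$ leaves. Thus, for every split of every box $A$,
\begin{equation}\label{eq:G}
|\Gh-G|\le C\sqrt{J(A)+\chi}.
\end{equation}

Let $M_*=M+\sum_i(w_i+\wh_i)\delta_{Z_i}$, and let $\|\cdot\|_*$ be the norm of $L^2(M_*)$. The total mass of $M_*$ is at most $C$, because $\sum_i\wh_i=2\RN[\fh_t]\le2\RN[\fh_0]$. For a partition $\Pi$, let $\eh_\Pi$ equal $\eh(B)$ on each $B\in\Pi$.

\begin{lemma}\label{lem:osc}
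Let $\Pi$ be a tree partition with at most $l$ leaves. Let $\F$ be a collection of disjoint boxes, each of which is a union of leaves of $\Pi$. Then
\[
\sum_{A\in\F}\int_A\bigl[(\eh_\Pi-\eta)^2+\sigma^2\rho(A)^2\bigr]\dd M_*\le C\Bigl(J+l\chi+\sum_{A\in\F}v(A)^2\Bigr).
\]
\end{lemma}

\begin{proof}
Let $B\subseteq A$ be a leaf. Then $M_*(B)\le C(M(B)+D(B))$. On $B$ the integrand is at most $5$. If $M(B)>0$, it is also at most $2(\eh(B)-\eta(B))^2+C\sigma^2\rho(A)^2$. By \eqref{eq:mean}, the integral over $B$ is at most $CD(B)+C\sigma^2\rho(A)^2M(B)$. Sum over the leaves and use \eqref{eq:D}.
\end{proof}

Let $\Pi_l$ be the partition of the greedy tree when it has $l$ leaves, or its final partition if it stops earlier.

\begin{lemma}\label{lem:greedy}
For every $1\le l\le L$, the partition $\Pi_l$ refines a tree partition $\F$ into boxes such that $|A|\ge c\rho(A)^{1/\gb}$ for all $A\in\F$, and
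\[
\sum_{A\in\F}v(A)^2\le C\bigl(J+l\chi+\sigma^2l^{-2\gb}\bigr).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: geometry of a good split.}
For any split of $A$, the quantity $G$ is at least $M(A)^{-1/2}$ times the absolute value of the corresponding integral in \eqref{eq:vis}. We can therefore fix $c_0>0$ such that $G\ge3c_0v(A)$ whenever that absolute value is at least half of the right side of \eqref{eq:vis}.

Consider any split of a box $A$, along coordinate $j$, with $G\ge c_0v(A)$. Then $j\le s$, since otherwise $G=0$ by independence. We have
\[
G\le C\min\{|A_1|,|A_2|\}^{1/2}\,|\eta(A_1)-\eta(A_2)|,\qquad |\eta(A_1)-\eta(A_2)|\le C\sigma\rho(A).
\]
So both children have volume at least $c|A|$, and $|\eta(A_1)-\eta(A_2)|\ge c\sigma\rho(A)$.

Now compare two slices of $A$ on which $x_j$ is constant. At corresponding points, $\eta$ differs by at most $C\sigma\ell_j^{\gamma_j}$, and the logarithm of the density of $M$ differs by at most $C(\varpi(\ell_j)+\ell_j^{\gamma_j})$. The two slice means of $\eta$ thus differ by at most $C\sigma(\ell_j^{\gamma_j}+\rho(A)\varpi(\ell_j))$. The same bound holds for $\eta(A_1)-\eta(A_2)$, since both are averages of slice means. Hence $\ell_j^{\gamma_j}\ge c\rho(A)$ or $\varpi(\ell_j)\ge c$. In the second case $\ell_j$ is bounded below by a constant, while $\rho(A)\le1$. In both cases there is $c_1\in(0,1)$ such that the new side of each child has a length $\ell_j'$ with
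\begin{equation}\label{eq:child}
(\ell_j')^{\gamma_j}\ge c_1\rho(A).
\end{equation}

\emph{Step 2: active boxes receive good splits.}
Call a box \emph{regular} if $\ell_j^{\gamma_j}\ge c_1\rho(A)$ for all $j\le s$. Call it \emph{active} if
\[
\rho(A)\ge C_1l^{-\gb}\qquad\text{and}\qquad v(A)^2\ge C_1(J(A)+\chi),
\]
where $C_1\ge2/c_1$ is a large constant.

Let $A$ be regular and active. By \eqref{eq:grid}, $\ell_j\ge c_1C_1l^{-\gb/\gamma_j}\ge c_1C_1\Delta_j/H$. Moving a threshold to the nearest allowed point changes the integral in \eqref{eq:vis} by at most $C\sigma\rho(A)|A|\Delta_j/\ell_j$. So, for $C_1$ large, some allowed split has $G\ge3c_0v(A)$. Also, by \eqref{eq:G}, every split of $A$ has $|\Gh-G|\le c_0v(A)$. Any empirically best split of $A$ therefore satisfies
\begin{equation}\label{eq:best}
\Gh\ge2c_0v(A),\qquad G\ge c_0v(A).
\end{equation}
By \eqref{eq:child}, its children are regular boxes, and their volumes are at least $(c_1\rho(A))^{1/\gb}\ge2/l$.

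\emph{Step 3: the partition $\F$.}
Descend from the root, and stop at each node that is inactive or is a leaf of $\Pi_l$. Let $\F$ be the set of stopping nodes. By Step~2 and induction, all visited nodes are regular boxes. In particular, $|A|\ge c\rho(A)^{1/\gb}$ on $\F$. The set $\F_0$ of inactive members of $\F$ satisfies
\[
\sum_{A\in\F_0}v(A)^2\le CE,\qquad\text{where }E=J+l\chi+\sigma^2l^{-2\gb}.
\]

Suppose that some $A\in\F$ is active. Then $A$ is a leaf of $\Pi_l$ with a split of positive gain, so $\Pi_l$ has exactly $l$ leaves. The root is active, so $l\ge2$ and all members of $\F$ have volume at least $2/l$. Thus $|\F|\le l/2$, and $l-|\F|\ge l/2$ splits were made inside members of $\F_0$.

At every step of the growth, the current leaf $A'$ containing $A$ was regular and active, and $v(A')\ge v(A)$. By \eqref{eq:best} and the best-first rule, \emph{every} split made had $\Gh\ge2c_0v(A)$. On the other hand, by orthogonality, the values $\Gh^2$ of the splits made inside members of $\F_0$ add up to
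\[
\sum_{A'\in\F_0}\int_{A'}(\eh_{\Pi_l}-\eh_\F)^2\dd\Mh\le CE .
\]
Here we applied Lemma~\ref{lem:osc} to the collection $\F_0$ twice, with the partitions $\Pi_l$ and $\F$. Hence $v(A)^2\le CE/l$. Summing over the at most $l/2$ active members completes the proof.
\end{proof}

\subsection{Proof of the Optimization Error and the Unified Bound}\label{app:opt}

Let $\psi(x)=\ee^{-x}-1+x$ and $z_{t,i}=y_i(\fh_t-f_t)(Z_i)/2$, so that $\wh_{t,i}=w_{t,i}\ee^{-z_{t,i}}$. The Kullback--Leibler divergence between the two unnormalized weight vectors is
\[
\KL_t=\sum_iw_{t,i}\,\psi(z_{t,i}).
\]
We have $\KL_0=0$. We also have $J\le\KL_t$, because $\psi(x)\ge(\ee^{-x/2}-1)^2$. For a number $\Gamma\ge1$ to be chosen later, set
\[
Y_t=\KL_t+\Gamma\bigl(L^{-2\gb}+L\chi\bigr).
\]
Let $\delta_t=\eh_{\Pi_L}-\eta_t$, where $\Pi_L$ is the partition built at iteration $t$.

\begin{lemma}[Stability]\label{lem:stable}
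Let $t\le K_N$. The following statements hold with constants $C$ and $C_2$ that do not depend on $\Gamma$, $\theta$ or $\Lambda$.
\begin{enumerate}
\item[(a)] $\|\delta_t\|_*^2\le CY_t$ and $Y_{t+1}\le CY_t$.
\item[(b)] Let $0<\theta<1$, $4\le\Lambda\le L$ and $R=\lceil\theta^{-1/\min_j\gamma_j}\rceil$. Let $R_0=1$ if all $\gamma_j=1$, and $R_0=R$ otherwise. Choose $\rho_\theta>0$ with $\rho_\theta+\beta(\rho_\theta)\le\theta$. Suppose that
\[
\Gamma\ge\max\bigl\{\theta^{-2}R^s,\ \sigma_t^2\Lambda^{2\gb},\ C_2\rho_\theta^{-2-1/\gb}\bigr\}
\qquad\text{and}\qquad \Gamma Y_t\le\sigma_t^2\le\theta^2 .
\]
Then
\[
Y_{t+1}\le\Bigl(1+C\theta+\frac{CR_0^2}{\log\Lambda}\Bigr)Y_t .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $t$. Sums without an index run over the observations. Write $\langle g,h\rangle=\sum\wh gh$, let $\|\cdot\|$ be the associated seminorm, and put $\eh_l=\eh_{\Pi_l}$.

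One iteration replaces $z_i$ by $z_i+\nu y_i\delta(Z_i)$, and multiplies $w_i$ by $\ee^{-\nu y_i\eta(Z_i)}\le\ee^{C\sigma}$. Therefore
\begin{equation}\label{eq:step}
\KL_{t+1}\le\ee^{C\sigma}(\KL_t+I),\qquad I=\sum\wh(\ee^{-\nu y\delta}-1)+\nu\sum wy\delta .
\end{equation}
By the Cauchy--Schwarz inequality, every function $g$ satisfies
\begin{equation}\label{eq:CS}
\sum|\wh-w|\,|g|\le\sqrt{2J}\,\|g\|_* .
\end{equation}

(a) Lemmas~\ref{lem:osc} and~\ref{lem:greedy} with $l=L$ give $\|\delta\|_*^2\le CY$. We have $|\delta|\le2$ and $I=\nu\sum(w-\wh)y\delta+\sum\wh\,\psi(\nu y\delta)$. Hence $I\le CY$, and \eqref{eq:step} proves (a).

(b) In view of (a), we may assume that $\theta$ is below a small constant. The hypotheses give $\sigma\le\theta$ and $L^{-2\gb}+R^sL\chi\le\theta^2Y$.

\emph{Step 1: reduction to one correlation.}
Substitute $\ee^{-\nu y\delta}=\cosh\nu\delta-y\sinh\nu\delta$ and $y=\delta+\eta+(y-\eh_L)$ into $I$. This gives the identity
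\begin{align*}
I={}&\sum\wh\,(\cosh\nu\delta-1-\delta\sinh\nu\delta)+\sum\eta\,(\nu w\delta-\wh\sinh\nu\delta)\\
&+\nu\sum w(y-\eta)\delta-\sum\wh(y-\eh_L)\sinh\nu\delta .
\end{align*}
The first sum is at most $-\frac\nu2\|\delta\|^2$, by \eqref{eq:descent}. The second is at most $C\sigma Y$, by \eqref{eq:CS} and (a). The third is at most $C\theta Y$, by \eqref{eq:C2} and (a).

For the fourth sum, write $\sinh\nu\delta=\nu\delta+\kappa(\delta)$, where $|\kappa'(x)|\le Cx^2$ on $[-2,2]$. The residual $y-\eh_L$ is orthogonal to every function that is constant on the leaves. So the linear part contributes $\nu\langle y-\eh_L,\eta\rangle$ to $I$. For the same reason, on each leaf $B$ we may subtract from $\kappa(\delta)$ the constant $\kappa(\delta_B)$, where $\delta_B$ is the value of $\delta$ of smallest modulus among the observations in $B$. On $B$ we have $|\delta-\delta_B|\le2\sup|\eta|\le C\sigma$, and so $|\kappa(\delta)-\kappa(\delta_B)|\le C\sigma\delta^2$ at every observation. The nonlinear part thus contributes at most $C\sigma Y$. We obtain
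\[
I\le\nu\langle y-\eh_L,\eta\rangle-\tfrac\nu2\|\delta\|^2+C\theta Y .
\]

Let $l\le L$ and $T_l=\|\eh_L-\eh_l\|^2$. Since $\eta=\eh_L-\delta$ and $\eh_L-\eh_l$ is orthogonal to $\eh_l$,
\[
\langle\eh_L-\eh_l,\eta\rangle=T_l-\langle\eh_L-\eh_l,\delta\rangle\ge\tfrac12T_l-\tfrac12\|\delta\|^2 .
\]
Hence, for every $l\le L$,
\begin{equation}\label{eq:reduce}
I\le\nu\bigl(\langle y-\eh_l,\eta\rangle-\tfrac12T_l\bigr)+C\theta Y .
\end{equation}

\emph{Step 2: approximation of $\eta$ by sums of stumps.}
Apply Lemma~\ref{lem:greedy} with $l_0=\lceil L/\Lambda\rceil$. Since $\Gamma\ge\sigma^2\Lambda^{2\gb}$, the resulting partition $\F$ satisfies $\sum_\F v(A)^2\le CY$. Every $\Pi_l$ with $l\ge l_0$ refines $\F$. Lemma~\ref{lem:osc} therefore gives
\begin{equation}\label{eq:coarse}
\|\eh_l-\eta\|_*^2+\sum_{A\in\F}\sigma^2\rho(A)^2M_*(A)\le CY\qquad(l_0\le l\le L).
\end{equation}
Each $A\in\F$ satisfies $\sigma^2\rho(A)^{2+1/\gb}\le Cv(A)^2\le CY\le C\sigma^2/\Gamma$. So $\rho(A)\le\rho_\theta$ if $C_2$ is large enough. Expand $\Phi_t$ to first order around a value of $e_0$ on $A$, and use Lemma~\ref{lem:flow} and local additivity. On $A$ this gives
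\[
\eta=\text{const}+\sigma c_A\sum_{j\le s}u_j(x_j)+O(\theta\sigma\rho(A)),\qquad|c_A|\le C .
\]

Divide each side of $A$ into $R$ equal parts. Move each interior division point to a nearest allowed split point, and discard it if it leaves the side. The resulting intervals have length at most $\ell_j/R+2\Delta_j$. On each interval, replace $u_j$ by one of its values there. By \eqref{eq:grid}, the error is at most $C(\theta\rho(A)+L^{-\gb})$. The absolute jumps of this step function add up to at most $HR\rho(A)$, and to at most $H\rho(A)$ when $\gamma_j=1$.

Doing this on every $A\in\F$ produces a tree $g$ with at most $R^sL$ leaves and $|g|\le C\sigma\le2$. On each $A\in\F$, it is a constant plus a linear combination of indicators $\mathbf 1\{x_j\le c\}$ with allowed thresholds. The absolute values of the coefficients add up to at most $CR_0\sigma\rho(A)$. By \eqref{eq:coarse}, the remainder $r=\eta-g$ satisfies
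\[
\|r\|_*^2\le C(\theta^2Y+L^{-2\gb})\le C\theta^2Y .
\]

\emph{Step 3: near-orthogonality.}
Let $l_0\le l<L$. Let $G_l$ be the largest value of $\Gh$ over the allowed splits of the leaves of $\Pi_l$. For a leaf $B\in\Pi_l$ and an allowed threshold $c$, \eqref{eq:gain} gives
\[
\bigl|\langle y-\eh_l,\mathbf 1_{B\cap\{x_j\le c\}}\rangle\bigr|\le G_l\,\Mh(B)^{1/2}.
\]
Sum this over the stumps and the leaves. The Cauchy--Schwarz inequality and \eqref{eq:coarse} yield
\[
\langle y-\eh_l,g\rangle\le CR_0G_l\sum_{A\in\F}\ \sum_{B\in\Pi_l,\,B\subseteq A}\sigma\rho(A)\Mh(B)^{1/2}\le CR_0G_l\sqrt{lY}.
\]
For the remainder,
\[
\langle y-\eh_l,r\rangle=\sum(\wh-w)(y-\eh_l)r+\sum w(\eta-\eh_l)r+\sum w(y-\eta)r\le C\theta Y,
\]
where the three sums are bounded by \eqref{eq:CS}, \eqref{eq:coarse} and \eqref{eq:C2}, respectively. With $\Omega=CR_0\sqrt Y$, inequality \eqref{eq:reduce} becomes
\begin{equation}\label{eq:tradeoff}
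I\le\nu x+C\theta Y,\qquad x=\min_{l_0\le l<L}\bigl(\Omega\sqrt l\,G_l-\tfrac12T_l\bigr).
\end{equation}

\emph{Step 4: choice of the intermediate tree.}
The algorithm always makes a split of largest gain. Hence $T_l-T_{l+1}=G_l^2$, and this remains true, with both sides zero, after an early stop. Suppose that $x>0$, and put $S_l=x+T_l/2$, so that $S_L=x$. For $l_0\le l<L$ we have $\Omega\sqrt l\,G_l\ge S_l\ge S_{l+1}$. Therefore
\[
\frac1{S_{l+1}}-\frac1{S_l}=\frac{G_l^2}{2S_lS_{l+1}}\ge\frac{1}{2\Omega^2l}.
\]
Summing over $l$ gives $1/x\ge\log(L/l_0)/(2\Omega^2)$. Since $L/l_0\ge\Lambda/2\ge\sqrt\Lambda$, we get $x\le CR_0^2Y/\log\Lambda$. Combining this with \eqref{eq:tradeoff} and \eqref{eq:step} proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t_*$ be the first $t$ with $\sigma_t^2<\Gamma Y_t$. Since $\sigma_{K_N}^2\le1/N<\chi$, we have $t_*\le K_N\le K$. Let $\bar Y=\max_{t\le t_*}Y_t$.

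We first bound the empirical risk at $t=t_*$. From $z_{t,i}=\nu y_i\sum_{t'<t}\delta_{t'}(Z_i)$ we get
\[
2\bigl(\RN[\fh_t]-\RN[f_t]\bigr)=\KL_t-\nu\sum_{t'<t}\sum_iw_{t,i}\,y_i\,\delta_{t'}(Z_i).
\]
Write $y_i=\eta_t(Z_i)+(y_i-\eta_t(Z_i))$, and recall that the ideal weights at different times are comparable. By Lemma~\ref{lem:stable}(a) and \eqref{eq:C2}, each inner sum is at most $C(\sigma_t\bar Y^{1/2}+\bar Y)\le C\Gamma\bar Y$ in absolute value. Using \eqref{eq:C3} and the monotonicity of the empirical risk, we obtain
\begin{equation}\label{eq:final}
\RN[\fh_K]-\RN[\fs]\le CK_N\Gamma\bar Y .
\end{equation}
It remains to compare $\bar Y$ with $Y_0=\Gamma(L^{-2\gb}+L\chi)$.

In the general case, fix a small $\theta$. Choose a constant $\Lambda\ge4$ with $R_0^2/\log\Lambda\le\theta$. Then choose a constant $\Gamma\ge\Lambda^2$ that satisfies the lower bound in Lemma~\ref{lem:stable}(b) for all $t$. For $t<t_*$ we have $1\ge\Gamma Y_t\ge\Gamma^2L^{-2}$, so $L\ge\Lambda$. We use part~(a) for the boundedly many $t$ with $\sigma_t>\theta$, and part~(b) for the remaining $t<t_*$. This gives
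\[
\bar Y\le C_\theta(1+C\theta)^{K_N}Y_0\le C_\theta' N^{C\theta}Y_0 .
\]
The constant $C$ does not depend on $\theta$, so we may take $C\theta\le\varepsilon/2$. Now \eqref{eq:final} and \eqref{eq:C4} give \eqref{eq:opt} and \eqref{eq:risk}.

Suppose next that all $\gamma_j=1$ and $\beta(\rho)\le H\rho$. Then $\gb=1/s$ and $R_0=1$. Take $\theta=1/\log N$, $\rho_\theta=\theta/(2H)$, and $\Gamma=(\log N)^{C}$ with $C$ large. There are $O(\log\log N)$ iterations with $\sigma_t>\theta$, and by part~(a) they cost a factor $(\log N)^C$. At every other $t<t_*$, apply part~(b) with $\Lambda=\sigma_t^{-s}$. This choice is admissible, because $\Lambda\ge4$, $\sigma_t^2\Lambda^{2\gb}=1$, and $\sigma_t^2\ge L^{-2/s}$ implies $\Lambda\le L$. Since $\log\Lambda\ge ct$, these iterations cost at most
\[
\prod_{t=1}^{K_N}\Bigl(1+\frac C{\log N}+\frac Ct\Bigr)\le C(\log N)^C .
\]
The last assertion of the theorem follows from \eqref{eq:final} and \eqref{eq:C4}.
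\end{proof}

\subsection{Proofs of the Convergence Rates and Model Selection}

It remains to verify Definition~\ref{def:main}. In doing so we may enlarge $H$. Let $\operatorname{Cov}_A$ denote covariance under $M_t$, restricted to $A$ and normalized.

\begin{lemma}\label{lem:cov}
Let Assumption~\ref{asm:dens} hold and let $e_0\in\Hol^\gamma(H)$. Let $U=\sum_{j\le s}u_j(x_j)$ on a box $A$, where each $u_j$ is $\gamma_j$-H\"older with constant $H$. If $\operatorname{Cov}_A(\eta_t,U)\ge c_2\sigma_t\rho(A)^2$, then the left side of \eqref{eq:vis} is at least $c_3\sigma_t\rho(A)|A|$. Here $c_3>0$ depends only on $c_2,s,\gamma,H,\nu$.
\end{lemma}

\begin{proof}
Replace each $u_j$ by a step function on $R$ equal subintervals. This changes the covariance by at most $CR^{-\min_j\gamma_j}\sigma_t\rho(A)^2$, which is below $c_2\sigma_t\rho(A)^2/2$ for a large constant $R$. The new function is a constant plus at most $sR$ indicators $\mathbf 1\{x_j\le c\}$, with coefficients bounded by $H\rho(A)$. One of these indicators has covariance with $\eta_t$ of modulus at least $c_2\sigma_t\rho(A)/(2sRH)$. Multiply by $M_t(A)$.
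\end{proof}

We use the lemma through the following observation. For two points of $A$, let $\partial g$ denote the difference of the values of $g$ at these points. If $e_0=U+r$ on $A$, then Lemma~\ref{lem:flow} gives
\[
\sigma_t^{-1}\,\partial\eta_t\,\partial U\ge c(\partial U)^2-C|\partial r|\,|\partial U|\ge\tfrac c2(\partial U)^2-C'(\partial r)^2 .
\]
Averaging over two independent points yields
\begin{equation}\label{eq:cov}
\operatorname{Cov}_A(\eta_t,U)\ge\sigma_t\bigl(c\operatorname{Var}_A(U)-C\operatorname{osc}_A(r)^2\bigr).
\end{equation}
Here $\operatorname{Var}_A$ refers to the uniform distribution, and $c,C$ depend only on $\nu$ and on the bounds for $|e_0|$, $m$ and $1/m$.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
\emph{Step 1: the Weierstrass function.}
We recall some classical facts, dropping the index $j$. The function $V$ is bounded. It is $\gamma$-H\"older, as one sees by splitting the series at $b^k\approx|x-x'|^{-1}$.

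Let $I$ be an interval of length $\ell\le1$, and let $k$ be the smallest integer with $2\pi b^{-k}\le\ell$. The closure of $I$ contains two consecutive multiples of $\pi b^{-k}$. Between them, the $k$-th term of $V$ changes by $2b^{-k\gamma}$ in modulus. All other terms together change by at most
\[
b^{-k\gamma}\Bigl(\frac{\pi}{b^{1-\gamma}-1}+\frac{2}{b^\gamma-1}\Bigr)\le b^{-k\gamma}.
\]
So $V$ changes by at least $c\ell^\gamma$. By H\"older continuity, $I$ contains two subintervals of length $c\ell$ such that all values of $V$ on one exceed all values on the other by $c\ell^\gamma$. Cutting longer intervals into pieces of length between $1/2$ and $1$, we conclude that $\operatorname{Var}_I(V)\ge c\min\{\ell,1\}^{2\gamma}$ for every interval $I$.

\emph{Step 2: local additivity.}
We have $e_0=U+\fs$, where $U=\tau\sum_jV_j(\lambda x_j)$. On every box,
\[
\operatorname{osc}_A(\fs)\le sH\rho(A)^{1+\kappa},\qquad\text{where }1+\kappa=\min_j\alpha_j/\gamma_j>1 .
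\]
So $e_0$ belongs to $\Hol^\gamma(H')$ and is locally additive, for some $H'$ that depends on $\lambda$.

The supremum norm of $e_0$ is bounded independently of $\lambda$. The constants in Lemma~\ref{lem:flow} and in \eqref{eq:cov} can therefore be chosen independently of $\lambda$. In the remaining steps, $c$ and $C$ do not depend on $\lambda$.

\emph{Step 3: visibility on small boxes.}
Since $\lambda\ge1$, Step~1 gives $\operatorname{Var}_A(U)\ge c\tau^2\rho(A)^2$. By \eqref{eq:cov}, there is $\rho_1>0$, independent of $\lambda$, such that $\operatorname{Cov}_A(\eta_t,U)\ge c\tau^2\sigma_t\rho(A)^2$ whenever $\rho(A)\le\rho_1$. Lemma~\ref{lem:cov} proves \eqref{eq:vis} for these boxes, with a constant that depends on $\lambda$.

\emph{Step 4: visibility on large boxes.}
If $\rho(A)>\rho_1$, then some side has $\ell_j\ge\rho_1^{1/\gamma_j}\ge1/\lambda$, provided that $\lambda_0$ is large. By Step~1, this side contains intervals $S$ and $S'$ of length $c/\lambda$, both inside one interval of length $1/\lambda$, with the following property. For $x\in S$, $x'\in S'$ and any values of the other coordinates,
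\[
e_0(x',\cdot)-e_0(x,\cdot)\ge c\tau-H\lambda^{-\alpha_j}\ge c\tau/2 .
\]
Hence $e_t(x',\cdot)-e_t(x,\cdot)\ge c\tau\sigma_t/2$. The mean of $\eta_t$ on a slice is $\tanh(\vartheta/2)$, where
\begin{equation}\label{eq:slice}
\vartheta=\log\frac{\int m\,\ee^{e_t/2}}{\int m\,\ee^{-e_t/2}},\qquad|\vartheta|\le C,
\end{equation}
and both integrals are over the slice.

Pass from the slice at $x$ to the slice at $x'$ in two stages. Changing $e_t$ with $m$ held fixed increases $\vartheta$, and hence the mean, by at least $c\tau\sigma_t$. Changing $m$ afterwards alters the mean by at most $C\sigma_t\varpi(1/\lambda)$, because $|\eta_t|\le C\sigma_t$. So, for large $\lambda_0$, the means of $\eta_t$ on the slabs $A\cap\{x_j\in S\}$ and $A\cap\{x_j\in S'\}$ differ by at least $c\tau\sigma_t$.

On one of these slabs, the integral of $\eta_t-\eta_t(A)$ against $M_t$ therefore has modulus at least $c\tau\sigma_t|A|/\lambda$. This integral is a difference of two of the integrals in \eqref{eq:vis}. Since $\rho(A)\le1$, visibility follows.

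All constants depend on the pair only through $s,\alpha,H,\varpi$. The result now follows from Theorem~\ref{thm:main}. If $\chi>1$ the stated rate is trivial, since the clipped estimator has excess risk at most $C\sqrt{\log N}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Here $e_0=\fs$ and all $\gamma_j=1$. Taylor's formula gives local additivity, with $\beta(\rho)\le C\rho$ when $k=2$. By Theorem~\ref{thm:main}, it suffices to prove visibility.

(a) We may assume that $\Theta$ is increasing. With $U=\sum_ju_j(x_j)$, we have $\partial\eta_t\,\partial U\ge c\sigma_t(\partial U)^2$ and $\operatorname{Var}_A(U)\ge c\rho(A)^2$ on every box. Lemma~\ref{lem:cov} applies.

(b) In this case $m$ is a multiple of $m_0$, and $\fs=g-c_g$ for a constant $c_g$ with $|c_g|\le\|g\|_\infty$. For any $g\in\mathcal O_k$, let $U$ be the first-order Taylor polynomial of $\fs$ at a point of $A$. Then $\operatorname{Var}_A(U)\ge c\rho(A)^2$, and the remainder is $o(\rho(A))$ uniformly in $A$. By \eqref{eq:cov} and Lemma~\ref{lem:cov}, \eqref{eq:vis} holds, with a constant depending on $g$, on all boxes with $\rho(A)\le\rho_1(g)$.

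For the remaining boxes we use a random perturbation. Let $\varphi\ge0$ be a nonzero smooth function supported in $[0,1]$, and set
\[
W(z)=\sum_{j\le s}\ \sum_{n\ge1}\ \sum_{0\le i<2^n}8^{-n}\xi_{jni}\,\varphi(2^nz_j-i),
\]
where the $\xi_{jni}$ are independent and uniform on $[-1,1]$. The series converges in $C^2$ uniformly in the coefficients, so the law of $W$ has compact support in $C^k$. Fix any $g_0\in C^k$, and let $g=g_0+W$.

Fix $j\le s$ and a dyadic interval $I$. For large $n$, the interval $I$ consists of $2^n|I|$ dyadic intervals $S_i$ of length $2^{-n}$. Consider a triple $(t,A',c')$, where $A'$ is a box in the other $s-1$ coordinates and $|c'|\le C$. Let $\zeta_i=\sigma_t^{-1}\eta_t(S_i\times A')$, computed from $m_0$ and $e_0=g-c'$.

Condition on all coefficients except those of level $n$ in coordinate $j$. Then $\zeta_i$ depends only on $\xi_{jni}$. Formula \eqref{eq:slice} also holds for slabs. Together with Lemma~\ref{lem:flow}, it shows that the derivative of $\zeta_i$ in $\xi_{jni}$ is at least $\kappa_n=c8^{-n}$. So $\zeta_i$ falls in any given interval of length $\kappa_n$ with probability at most $1/2$. The probability that all the $\zeta_i$ lie within $\kappa_n/2$ of the first one is thus at most $2^{1-2^n|I|}$.

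Parametrize $A'$ affinely by the unit cube. This shows that $\zeta_i$ is H\"older continuous in the corners of $A'$ and in $c'$, uniformly in $n,i,t$ and $W$. By Lemma~\ref{lem:flow}, increasing $t$ changes $\zeta_i$ by at most $C\sigma_t^2$. Hence a deterministic set of at most $2^{Cn}$ triples approximates all the $\zeta_i$, for every triple, to within $\kappa_n/8$.

Since $2^{Cn+1-2^n|I|}\to0$, almost surely there is an $n$ such that, for every triple, two of the $\zeta_i$ differ by at least $\kappa_n/4$. Take $c'=c_g$ and argue as at the end of Step~4 in the preceding proof. The left side of \eqref{eq:vis} is then at least $c\kappa_n2^{-n}\sigma_t|A|$, for all $t$ and all boxes whose $j$-th side contains $I$.

Almost surely this holds for all of the countably many pairs $(j,I)$. Finitely many of them suffice to cover the boxes with $\rho(A)>\rho_1(g)$. Thus, for every $g_0$, the probability that $g_0+W$ lies in $\mathcal O_k$ and is not visible is zero. Finally, for a fixed constant, \eqref{eq:vis} is a closed condition on $g$, so the exceptional set is Borel.
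\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:val}]
Choose rational $\gamma_j<\alpha_j$ such that $2\gb/(2\gb+1)\ge2\ab/(2\ab+1)-\varepsilon/3$, and choose an integer $\lambda\ge\lambda_0$. For large $N$, these parameters occur among the candidates, together with a value of $L$ within a factor two of $\chi^{-1/(2\gb+1)}$.

The marginal densities are bounded below. So, with probability at least $1-N^{-2}$,
\[
\Delta_j\le\frac{C\log N}{N}\le\frac1L\le L^{-\gb/\gamma_j}\qquad\text{for all }j,
\]
which is \eqref{eq:grid}. By Theorem~\ref{thm:all}, this candidate has excess risk $O(N^{-2\ab/(2\ab+1)+2\varepsilon/3})$ with probability at least $1-2N^{-2}$.

We now use Theorem~7 of \citet{LiuGuo2026}. For $n\ge2$ candidates bounded by $B_N$ and validation samples of size $N$, it states that, with probability at least $1-\delta$, the selected candidate has excess risk at most $5/3$ times the smallest one, plus
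\[
C\ee^{B_N/2}\,\frac{(\log n)\log N+\log(2/\delta)}{N}.
\]
Here $n\le(\log N)^C$. Taking $\delta=N^{-2}$ completes the proof.
\end{proof}

\end{document}
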